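# Rarely more sensitive: How often feature noise fails to simplify a boolean function

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on noisy features is driven toward the Bayes-optimal predictor $f^*$, which need not be the target $f$. Peters et al. (2026) computed the leading term of the expected sensitivity of $f^*$ for a uniformly random $f$ on $n$ bits, and found it to be smaller than that of $f$. We determine how rare the exceptions are. For every fixed noise correlation $\rho\in(0,1)$, the fraction of functions whose optimal predictor is more sensitive than the target is
$$\exp\!\big(-(1+\rho^2)^n e^{\Theta(\sqrt n)}\big).$$
This follows from two-sided estimates for both tails of the sensitivity of $f^*$. The lower tail has speed $(1+\rho^2)^n$ and an explicit rate function, and the speed of the upper tail is larger by a factor $e^{\Theta(\sqrt n)}$. The known formula for the mean turns out to have exponentially small error. All of these results allow unequal bitflip rates. Finally, we show that noise never increases the expected sensitivity, for any $n$ and any correlations between bitflips.

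## 1 Introduction

Training data are often corrupted, even when the trained model is meant to run on clean inputs. Loss minimization then favors the best rule for corrupted inputs. If that rule is also simpler than the target, a learner that prefers simple functions has two reasons to miss the target. How reliably does feature noise make the optimal rule simpler?

Peters et al. (2026) raised this question to explain the failure of transformers to learn random juntas from noisy features. Write $\mathrm I[\cdot]$ for average sensitivity. Their Proposition 2 says that for uniformly random $f$, independent bitflips at rate $p$, and large $n$,
$$\mathbb E_f\,\mathrm I[f^*]\approx\frac n\pi\arccos\frac{2p(1-p)}{p^2+(1-p)^2}<\frac n2=\mathbb E_f\,\mathrm I[f].\tag{1}$$
This is a statement about averages, and it comes without an error term. They observed numerically that individual random functions obey $\mathrm I[f^*]\le\mathrm I[f]$, and they exhibited a function that does not. They predicted that the inequality holds with high probability for unequal flip rates, and doubted that it survives correlated noise.

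Our main finding is that, up to a negligible error and outside a negligible event, $\mathrm I[f^*]$ is an explicit function of the low-degree Fourier coefficients of $f$. This turns both tails of its distribution into extremal problems about polynomials. We solve the lower-tail problem exactly, and the upper-tail problem up to the constant in a second-order term.

**Our contributions:** (i) We show that Eq. 1 has exponentially small error, and that $\mathrm I[f^*]$ is exponentially close to this value for all but a doubly exponentially small fraction of targets. (ii) We find the exact large-deviation rate of the lower tail. (iii) We give matching bounds for the upper tail, and hence for the fraction of functions with $\mathrm I[f^*]>\mathrm I[f]$. These three results hold for unequal flip rates bounded away from $0$ and $1/2$. (iv) We prove $\mathbb E_f\mathrm I[f^*]\le\mathbb E_f\mathrm I[f]$ for every $n$ and every distribution of flips, decide when it is strict for independent flips, and extend Eq. 1 to correlated noise.

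### 1.1 Prior work

**Optimal prediction from noisy features:** The closest result is Eq. 1. Its derivation approximates the smoothed target at two adjacent inputs by a Gaussian pair and applies Sheppard's formula. We reuse that calculation, but tail estimates require control of all inputs at once. Weinberger and Shayevitz (2018) studied *self-predicting* functions, which are their own optimal predictors. They showed that these are doubly exponentially rare for fixed $p$ up to about $0.097$, and for $p=\alpha/n$ with $\alpha>1$. Corollary 2 gives this conclusion for every fixed $p\in(0,1/2)$, and for a larger class of functions.

**Signs of low-degree polynomials:** Gotsman and Linial (1994) conjectured that the sign of a degree-$d$ polynomial has sensitivity $O(d\sqrt n)$. Following progress by Kane (2014), this was proved by OpenAI (2026), and we use that theorem to bound the upper tail from above. Aspnes et al. (1994) showed that degree $O(\sqrt n)$ suffices to match the sign of parity on most inputs. We need such a polynomial to have a large margin and norm only $e^{O(\sqrt n)}$, so we give a different construction. It borrows from Beigel et al. (1995) the device of clearing denominators in a sum of rational functions.

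**Large deviations:** Unusually many or few zeros have been studied for stationary Gaussian processes on the line (Feldheim et al., 2023). Our field is not Gaussian, and the dimension of its domain grows. Several of our techniques are established ones. Reducing a nonlinear large-deviation problem by a net follows the spirit of Chatterjee and Dembo (2016). Shifting a field and paying relative entropy is standard, as in Bolthausen et al. (1995). Coladangelo et al. (2026) also use smoothing to obtain doubly exponential concentration on the cube, for a different functional.

## 2 Background

Let $\Omega=\{-1,1\}^n$ and $N=2^n$, and let $x^{\oplus i}$ be $x$ with bit $i$ flipped. The sensitivity of $f:\Omega\to\{-1,1\}$ is
$$\mathrm I[f]=\sum_{i=1}^n\Pr_x\big(f(x)\ne f(x^{\oplus i})\big).$$
A real function on $\Omega$ has an expansion $g=\sum_S\hat g(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$, and a norm $\|g\|^2=\mathbb E_xg(x)^2=\sum_S\hat g(S)^2$. We write $g_{\le d}$ for its part of degree at most $d$. Logarithms are natural.

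The learner observes the coordinatewise product $Z=XE$ and predicts $f(X)$. Here $X$ is uniform on $\Omega$, and the error $E$ is independent of $X$ with law $\nu$. An optimal predictor is
$$f^*=\operatorname{sign}(Tf),\qquad Tf(x)=\sum_z\nu(xz)f(z).$$
Unless we say otherwise, ties may be broken in any way, even depending on $f$. **The target $f$ is always uniformly random.** For a random $k$-junta, with $\operatorname{sign}(0)=1$, the results apply with $k$ in place of $n$.

We attach four quantities to the noise:
$$\sigma^2=\sum_e\nu(e)^2,\qquad M=N\sigma^2,\qquad \tau=\frac{\max_e\nu(e)}{\sigma},\qquad r_i=\frac1{\sigma^2}\sum_e\nu(e)\nu(e^{\oplus i}).$$
Since $\sigma^2\le\max_e\nu(e)$, we have $\sigma\le\tau$. The normalized field $G=Tf/\sigma$ has variance one at every input and correlation $r_i$ across an edge in direction $i$. Also $T\chi_S=\lambda_S\chi_S$, where $\lambda_S=\mathbb E\chi_S(E)\in[-1,1]$.

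For independent flips with rates $p_i$, put $\rho_i=1-2p_i$. Then
$$\lambda_S=\prod_{i\in S}\rho_i,\qquad M=\prod_{i=1}^n(1+\rho_i^2),\qquad r_i=\frac{1-\rho_i^2}{1+\rho_i^2}.$$
We call the noise **$\delta$-regular** if the flips are independent and every $\rho_i$ lies in $[\delta,1-\delta]$. Identical flips at any fixed rate $p\in(0,1/2)$ are $\delta$-regular for some $\delta>0$. For regular noise, define
$$\psi_i(t)=\frac2\pi\int_0^{\rho_i}\frac{e^{-t(1+s^2)}}{1+s^2}\,ds,\qquad \psi=\frac1n\sum_{i=1}^n\psi_i,\qquad \mu=\psi(0)=\frac2{\pi n}\sum_{i=1}^n\arctan\rho_i .$$
Since $2\arctan\rho_i=\arccos r_i$, the number $\mu n$ is the expression in Eq. 1 when the rates are equal.

Differentiation gives $1\le-\psi'/\psi\le2$. Hence $\psi$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$, and its inverse $J=\psi^{-1}$ satisfies
$$J(\mu)=0,\qquad |J(a)-J(a')|\le|\log(a/a')|.\tag{2}$$

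## 3 Feature noise simplifies all but a doubly exponentially small fraction of functions

Our main result describes the typical value of $\mathrm I[f^*]$ and both of its tails.

**Theorem 1.** *Fix $\delta\in(0,1/2]$. There is $c=c(\delta)>0$ such that the following hold for all sufficiently large $n$ and all $\delta$-regular noise.*

**(a) Typical value.** *We have $|\mathbb E_f\mathrm I[f^*]-\mu n|\le e^{-cn}$. For $e^{-cn}\le\epsilon\le1$,*
$$\Pr_f\big(|\mathrm I[f^*]-\mu n|>\epsilon n\big)\le\exp(-c\epsilon^4M).$$

**(b) Lower tail.** *For $e^{-cn}\le a\le\mu$,*
$$\Big|\frac1M\log\Pr_f\big(\mathrm I[f^*]\le an\big)+J(a)\Big|\le e^{-cn}.$$

**(c) Upper tail.** *For each $\epsilon>0$ there is $C=C(\delta,\epsilon)$ such that, for $n\ge n_0(\delta,\epsilon)$ and $\mu+\epsilon\le a\le1-\epsilon$,*
$$\exp\big(-Me^{C\sqrt n}\big)\le\Pr_f\big(\mathrm I[f^*]\ge an\big)\le\exp\big(-Me^{c\epsilon\sqrt n}\big).$$

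The sensitivity of $f$ itself is far more tightly concentrated, so part (c) also counts the functions that noise fails to simplify.

**Corollary 2.** *For $\delta$-regular noise, both $\Pr_f(\mathrm I[f^*]>\mathrm I[f])$ and $\Pr_f(\mathrm I[f^*]\ge\mathrm I[f])$ equal*
$$\exp\big(-Me^{\Theta(\sqrt n)}\big),$$
*with positive implied constants depending only on $\delta$. In particular, for every fixed $\rho\in(0,1)$, the fraction of self-predicting functions is at most $\exp(-(1+\rho^2)^ne^{\Omega(\sqrt n)})$.*

We prove both statements in Appendix C. As an example, at $p=0.2$ the optimal predictor typically has sensitivity about $0.344n$, and it is more sensitive than the target with probability $\exp(-1.36^ne^{\Theta(\sqrt n)})$.

### 3.1 Low-degree structure versus high-degree randomness

Why do the two tails have different speeds? Noise damps high-degree coefficients, so it is very unlikely that they change the behavior of $G$ much. Even on the rare events of Theorem 1, they act like Gaussian noise added to the low-degree part.

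To state this, choose $x\in\Omega$ and $i\in[n]$ uniformly and independently. Given these, let $\xi_1,\xi_2$ be jointly Gaussian with mean zero, variance one and correlation $r_i$. For $h:\Omega\to\mathbb R$, set
$$\Psi(h)=\Pr\big(\operatorname{sign}(h(x)+\xi_1)\ne\operatorname{sign}(h(x^{\oplus i})+\xi_2)\big).$$

**Proposition 3.** *There are $c,\kappa>0$, depending only on $\delta$, such that for $\delta$-regular noise, sufficiently large $n$, integers $0\le d\le\kappa n$, and $e^{-\kappa n}\le\epsilon\le1$,*
$$\Pr_f\Big(\Big|\frac{\mathrm I[f^*]}n-\Psi(G_{\le d})\Big|>\epsilon\Big)\le\exp\big(-c\epsilon^4Me^{2\delta d}\big).$$

The proof is in Appendix B. Steering the low-degree part of $G$ toward a polynomial $h$ costs about $M\|T^{-1}h\|^2/2$ in log-probability. The cheapest way to lower $\Psi$ is to take $h$ constant, which corresponds to a slightly biased target and gives the rate $J$. Raising $\Psi$ by a constant requires degree of order $\sqrt n$, and this produces the factor $e^{\Theta(\sqrt n)}$.

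## 4 Simplifying with correlated noise and few bits

Theorem 1 assumes independent flips and large $n$. The comparison of averages needs neither assumption.

**Proposition 4.** *Let $n\ge1$ and let $\nu$ be any distribution on $\Omega$.*

**(a)** *With $\operatorname{sign}(0)=1$, we have $\mathbb E_f\mathrm I[f^*]\le\mathbb E_f\mathrm I[f]$. For independent flips with $p_i\in[0,1/2]$, the inequality is strict if and only if $\prod_i(1-p_i)\le1/2$.*

**(b)** *There are absolute constants $c,C>0$ such that, for $C\tau^{1/4}\le\epsilon\le1$,*
$$\Pr_f\Big(\Big|\mathrm I[f^*]-\frac1\pi\sum_{i=1}^n\arccos r_i\Big|>\epsilon n\Big)\le4\exp(-c\epsilon^4M).$$

We prove this in Appendix D. For random $k$-juntas with equal flip rates, part (a) gives a strict decrease exactly when $p\ge1-2^{-1/k}$. This threshold is about $0.129$ for $k=5$ and $0.094$ for $k=7$, so the result applies at the sizes used in the experiments of Peters et al.

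For correlated noise, a high-probability statement needs some hypothesis such as large $M$. Suppose that $\nu$ is uniform on the errors with an even number of flips, so that $M=2$. Then $f^*$ takes a majority vote of $f$ within each parity class, and $\mathrm I[f^*]$ equals $0$ or $n$, each with probability tending to $1/2$.

## 5 Discussion

**Limitations:** Our results concern optimal predictors, and make no claim about the dynamics of training. Targets and clean inputs are uniformly random. The constants in Theorem 1 are not optimized, and they deteriorate as a flip rate approaches $0$ or $1/2$. For the upper tail, we determine the order of the $\sqrt n$ term but not its coefficient. For self-predicting functions we give only an upper bound, which need not be tight.

**Future work:** It is natural to ask whether the coefficient of $\sqrt n$ converges, and how it depends on $a$. The proof of Proposition 3 mainly uses that $T$ has few large eigenvalues. It may therefore also yield sharp tails for structured correlated noise, such as burst errors.

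### 5.1 Conclusion

Under regular feature noise, the optimal predictor is simpler than the target for all but an $\exp(-Me^{\Theta(\sqrt n)})$ fraction of boolean functions. On average, it is no more sensitive than the target under any distribution of flips. The premise behind the simplicity trap thus holds for nearly every individual target.

# Appendices

## A Background

### A.1 Known results

**Concentration** (Boucheron et al., 2013, Theorem 5.3). Let $f^z$ be $f$ with its value at $z$ negated. If $\sum_z(F(f)-F(f^z))^2\le v$ for every boolean $f$, then
$$\Pr_f(|F-\mathbb EF|>t)\le2e^{-t^2/v}.\tag{3}$$

**Harris's inequality** (Harris, 1960). Nondecreasing functions of the same independent bits have nonnegative covariance.

**Polynomial threshold functions** (OpenAI, 2026). If $h$ has degree at most $d$, where $1\le d\le n$, and $\operatorname{sign}(0)=1$, then
$$\mathrm I[\operatorname{sign}h]\le8d\sqrt n.\tag{4}$$
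Only Lemma 6(iii), and through it the upper bounds in Theorem 1(c) and Corollary 2, depend on Eq. 4.

**Change of measure.** The data-processing inequality for relative entropy gives, for every event $\mathcal E$,
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2.\tag{5}$$

### A.2 Smoothing the sensitivity

In this subsection $\nu$ is arbitrary and all constants are absolute. The standard Gaussian density is at most $1/2$, so
$$|\Psi(h)-\Psi(h')|\le\mathbb E_x|h(x)-h'(x)|\le\|h-h'\|.\tag{6}$$

**Lemma 5.** *For $0<\eta\le1$ there are functionals $\Phi_-,\Phi_+$ on $\mathbb R^\Omega$ such that $\Phi_-(g)\le\mathrm I[\operatorname{sign}g]/n\le\Phi_+(g)$, however ties are broken. Each $\Phi\in\{\Phi_-,\Phi_+\}$ has the following properties, where $h$ is any deterministic function.*

*(i) $|\Phi(g)-\Phi(g')|\le C\|g-g'\|/\eta$.*

*(ii) $|\mathbb E_f\Phi(h+G)-\Psi(h)|\le7\eta+C\tau/\eta^3$.*

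*(iii) Let $0<W\le\eta^2N$, and let $B$ be a linear operator with $B\chi_S=b_S\chi_S$ and $|b_S|\le\min\{|\lambda_S|/\sigma,\sqrt{N/W}\}$. Then $F(f)=\Phi(h+Bf)$ satisfies $\Pr_f(|F-\mathbb EF|>\eta)\le2\exp(-c\eta^4W)$.*

*Proof.* Fix a smooth $\alpha:\mathbb R\to[-1,1]$ that equals $\operatorname{sign}$ outside $(-1,1)$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$\phi_\pm(u,v)=\frac{1-\alpha(u/\eta)\alpha(v/\eta)}2\pm\big(\omega(u/\eta)+\omega(v/\eta)\big),\qquad \Phi_\pm(g)=\mathbb E_{x,i}\,\phi_\pm\big(g(x),g(x^{\oplus i})\big).$$
The indicator of $\operatorname{sign}u\ne\operatorname{sign}v$ lies between $\phi_-$ and $\phi_+$ for any resolution of ties. For $k\le3$, the partial derivatives of $\phi_\pm$ of order $k$ are bounded by $C\eta^{-k}$. This proves the first assertion and (i).

For (ii), fix $x$ and $i$, and put $y=x^{\oplus i}$. Following Lindeberg, replace the values $f(z)$ one at a time by independent standard Gaussians. The first two moments agree, so by Taylor's theorem the expectation of $\phi_\pm(h(x)+G(x),h(y)+G(y))$ changes in total by at most
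$$C\eta^{-3}\sum_z\frac{\nu(xz)^3+\nu(yz)^3}{\sigma^3}\le2C\eta^{-3}\tau.$$
After the replacement, $(G(x),G(y))$ has the law of $(\xi_1,\xi_2)$. Under that law, the expectation of $\phi_+-\phi_-$ is at most $16\eta/\sqrt{2\pi}<7\eta$. Averaging over $x$ and $i$ gives (ii).

For (iii), regard $F$ as a smooth function on $\mathbb R^N$, with Euclidean norm $|v|=\sqrt N\|v\|$. Since $\|Bv\|\le|v|/\sqrt W$, part (i) gives $|\nabla F|\le C/(\eta\sqrt W)$. The indicator $\mathbf 1_z$ of a point satisfies $\|B\mathbf 1_z\|^2\le\|T\mathbf 1_z\|^2/\sigma^2=1/N$. By the chain rule, $|\partial_z^2F|\le C/(\eta^2N)$ everywhere. Taylor's theorem now gives
$$|F(f)-F(f^z)|\le2|\partial_zF(f)|+\frac{2C}{\eta^2N}.$$
Squaring and summing,
$$\sum_z(F(f)-F(f^z))^2\le C'\Big(\frac1{\eta^2W}+\frac1{\eta^4N}\Big)\le\frac{2C'}{\eta^2W}.$$
Apply Eq. 3 with $t=\eta$. ∎

## B Proof of Proposition 3

In Appendices B and C the noise is $\delta$-regular and $n$ is sufficiently large. Put $\beta=\delta^2/8$. We have $M\ge(1+\delta^2)^n$ and
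$$\tau^2=\prod_i\Big(1-\frac{(1-\rho_i)^2}{2(1+\rho_i^2)}\Big)\le(1-\delta^2/4)^n.$$
By the entropy bound for binomial sums, we may choose $\kappa\in(0,\beta/10]$ so small that the last of the following inequalities also holds:
$$\sigma\le\tau\le e^{-\beta n},\qquad M\ge e^{\beta n},\qquad D:=\sum_{k\le\kappa n}\binom nk\le e^{\beta n/4}.\tag{7}$$

*Proof.* Let $\eta=\epsilon/C_0$, where the absolute constant $C_0\ge1$ is chosen at the end. Let $W=Me^{2\delta d}$. By Eq. 7 and the ranges of $d$ and $\epsilon$,
$$\tau\le\eta^4,\qquad D/M\le\eta^4,\qquad W/N=\sigma^2e^{2\delta d}\le\eta^2,\qquad\eta^4W\ge e^{\beta n/2}.$$
Define $Bf=G-G_{\le d}$. For $|S|>d$ we have $\lambda_S/\sigma\le e^{-\delta d}/\sigma=\sqrt{N/W}$, so Lemma 5(iii) applies to $B$.

We first compute the mean for a fixed $h$. Each $\hat f(S)$ has second moment $1/N$, so $\mathbb E_f\|G_{\le d}\|^2\le D/M\le\eta^4$. Parts (i) and (ii) of Lemma 5 then give
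$$|\mathbb E_f\Phi_\pm(h+Bf)-\Psi(h)|\le C_1\eta$$
with an absolute constant $C_1$.

The functions $G_{\le d}$ and $Bf$ are dependent, so we need concentration simultaneously for all possible values of $G_{\le d}$. This function lies in a space of dimension at most $D$ and has norm at most $1/\sigma\le\sqrt N$. The ball of that radius has an $\eta^2$-net $\mathcal H$ of size at most $(3\sqrt N/\eta^2)^D\le e^{nD}$. By Lemma 5(iii) and a union bound,
$$|\Phi_\pm(h+Bf)-\Psi(h)|\le(C_1+1)\eta\quad\text{for all }h\in\mathcal H,$$
except with probability at most $4\exp(nD-c\eta^4W)\le\exp(-c\eta^4W/2)$.

When these bounds hold, choose $h\in\mathcal H$ within $\eta^2$ of $G_{\le d}$. Lemma 5(i) and Eq. 6 give $|\Phi_\pm(G)-\Psi(G_{\le d})|\le C_2\eta$, with $C_2$ absolute and independent of $C_0$. Since $\mathrm I[f^*]/n$ lies between $\Phi_-(G)$ and $\Phi_+(G)$, taking $C_0\ge C_2$ finishes the proof. ∎

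From now on, let $\gamma=\delta\kappa/4\le\beta/80$ and $L=G_{\le\lfloor\kappa n\rfloor}$. Proposition 3 with $d=\lfloor\kappa n\rfloor$ and $\epsilon=e^{-\gamma n}$ yields
$$\Pr_f\big(|\mathrm I[f^*]/n-\Psi(L)|>e^{-\gamma n}\big)\le\exp(-Me^{\gamma n}).\tag{8}$$

## C Proofs of Theorem 1 and Corollary 2

### C.1 Extremes of $\Psi$

**Lemma 6.** *(i) If $h$ is the constant $m$, then $\Psi(h)=\psi(m^2/2)$. (ii) Every $h$ satisfies $\Psi(h)\ge\psi(\|h\|^2/2)$. (iii) If $h$ has degree at most $d$, where $1\le d\le n$, then $\Psi(h)\le\mu+8d/\sqrt n$.*

*Proof.* (i) This is a classical formula (Owen, 1956), which we derive for convenience. Fix $i$, and let $q(m)$ be the probability that $m+\xi_1$ and $m+\xi_2$ have different signs. By symmetry,
$$q(m)=2\Pr(\xi_1\le m)-2\Pr(\xi_1\le m,\ \xi_2\le m).$$
Let $\varphi$ be the standard Gaussian density. Using $(1-r_i)/\sqrt{1-r_i^2}=\rho_i$, we obtain
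$$q'(m)=2\varphi(m)\big(1-2\Pr(\xi_2\le m\mid\xi_1=m)\big)=-4\varphi(m)\int_0^{\rho_im}\varphi=-\frac{2m}\pi\int_0^{\rho_i}e^{-m^2(1+s^2)/2}\,ds.$$
Integrating with $q(\infty)=0$ gives $q(m)=\psi_i(m^2/2)$. Now average over $i$.

(ii) Fix $x$ and $i$. Write $h(x)=m+w$ and $h(x^{\oplus i})=m-w$. Write $\xi_1=U+V$ and $\xi_2=U-V$, so that $U,V$ are independent centered Gaussians. Almost surely, the two signs differ exactly when $|m+U|<|w+V|$.

For every $t\ge0$, the probability $\Pr(|w+V|>t)$ is smallest at $w=0$. The signs therefore differ with probability at least $\psi_i(m^2/2)$. For fixed $i$ we have $\mathbb E_xm^2\le\|h\|^2$. As $\psi_i$ is convex and decreasing, Jensen's inequality proves (ii).

(iii) If the two signs in the definition of $\Psi$ differ, then one of them differs from $\operatorname{sign}(h(x)+\xi_2)$. For the first, this has probability $\mathbb E_{x,i}\psi_i(h(x)^2/2)\le\mu$. For the second, condition on $\xi_2$, which is independent of $(x,i)$. The conditional probability is $\mathrm I[\operatorname{sign}(h+\xi_2)]/n$, and Eq. 4 bounds it by $8d/\sqrt n$. ∎

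### C.2 The cost of planting a polynomial

**Lemma 7.** *Let $h$ have degree at most $\kappa n$, and suppose that $K:=\|T^{-1}h\|\le e^{\gamma n/4}$. Then*
$$\Pr_f\big(|\mathrm I[f^*]/n-\Psi(h)|\le2e^{-\gamma n}\big)\ge\exp\big(-M(K^2/2+e^{-\gamma n})\big).$$

*Proof.* Put $u=T^{-1}h$. By Cauchy–Schwarz and Eq. 7, $\sigma\max|u|\le\sigma\sqrt DK\le e^{-\beta n/2}$. Let $\mathbb P$ be the uniform law of $f$. Let $\mathbb Q$ be the law under which the $f(z)$ are independent signs with means $\sigma u(z)$.

A sign with mean $t$ has relative entropy $\sum_{k\ge1}t^{2k}/(2k(2k-1))\le t^2(1+t^2)/2$ with respect to a fair sign. Hence
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\tfrac12MK^2(1+e^{-\beta n}).$$
Under $\mathbb Q$, the mean of $L$ is $h$, and each $\hat f(S)$ has variance at most $1/N$. Thus $\mathbb E_{\mathbb Q}\|L-h\|^2\le D/M$. By Markov's inequality, the event $\mathcal E=\{\|L-h\|\le e^{-\gamma n}\}$ has $\mathbb Q(\mathcal E)\ge1-e^{-\beta n/2}$. Eq. 5 gives
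$$\log\frac1{\mathbb P(\mathcal E)}\le\tfrac12MK^2+2MK^2e^{-\beta n/2}+1\le M(K^2/2+e^{-\gamma n})-1.$$
Because $K^2\le e^{\gamma n/2}$, the exceptional event in Eq. 8 has probability at most $\mathbb P(\mathcal E)/2$. On the rest of $\mathcal E$, Eq. 6 gives the required approximation. ∎

### C.3 Matching parity with small norm

The parity of $x$ is determined by its distance from any fixed point. We cover most of the cube by $O(\sqrt n)$ random Hamming spheres, and build a polynomial that reads the parity from whichever sphere contains $x$.

**Lemma 8.** *For every $\epsilon\in(0,1)$ there is $C$ such that, for all large $n$, some polynomial $h$ of degree at most $C\sqrt n$ satisfies*
$$\|h\|\le e^{C\sqrt n},\qquad\Pr_x\big(\chi_{[n]}(x)h(x)\ge n\big)\ge1-\epsilon.$$

*Proof.* Let $m=\lceil2\sqrt n\log(8/\epsilon)\rceil$, and choose $y_1,\dots,y_m\in\Omega$ independently and uniformly. With $\operatorname{dist}$ denoting Hamming distance, define
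$$\ell_j(x)=\operatorname{dist}(x,y_j)-\lfloor n/2\rfloor,\qquad q_j=\frac{\ell_j^2+1/(2m)}n,\qquad s_j=(-1)^{\lfloor n/2\rfloor}\chi_{[n]}(y_j).$$
Each $\ell_j$ is an integer-valued affine function, and $\ell_j(x)=0$ implies $\chi_{[n]}(x)=s_j$. Put
$$R=\prod_{j=1}^mq_j,\qquad P=R\sum_{j=1}^m\frac{s_j}{q_j}.$$
Then $P$ is a polynomial of degree at most $2m$. We have $1/q_j=2mn$ where $\ell_j=0$, and $0<1/q_j\le n$ elsewhere. Consequently $|P|\le2m^2nR$ everywhere, and
$$\chi_{[n]}(x)P(x)\ge(2mn-mn)R(x)\ge nR(x)\quad\text{if some }\ell_j(x)=0.\tag{9}$$

Fix $x$. The variables $\ell_j(x)$ are independent, each with law $\mathrm{Bin}(n,1/2)-\lfloor n/2\rfloor$. For large $n$, every atom of this law is at most $n^{-1/2}$, and the atom at zero is at least $n^{-1/2}/2$. Also $\mathbb Eq_j^2\to3/16$, so $\mathbb Eq_j^2\le1$. Separating the cases $\ell_j=0$, $1\le|\ell_j|\le\sqrt n$ and $|\ell_j|>\sqrt n$ gives
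$$\mathbb Eq_j^{-1/4}\le(2m/n)^{1/4}+2n^{-1/4}\sum_{1\le k\le\sqrt n}k^{-1/2}+1\le6.$$
Independence and Markov's inequality now give
$$\mathbb ER(x)^2\le1,\qquad\Pr\big(R(x)<7^{-4m}\big)\le(6/7)^m,\qquad\Pr\big(\ell_j(x)\ne0\text{ for all }j\big)\le\epsilon/8.$$

Call $x$ *bad* if either of the last two events occurs. The expected fraction of bad points is at most $\epsilon/4$, and $\mathbb E\|R\|^2\le1$. So with probability at least $1/2$, the bad fraction is at most $\epsilon$ and $\|R\|\le2$. Fix such a choice of the $y_j$, and take $h=7^{4m}P$. Then $\|h\|\le4m^2n7^{4m}$, and Eq. 9 gives $\chi_{[n]}h\ge n$ at every point that is not bad. ∎

### C.4 Proof of Theorem 1

**(a)** Let $2e^{-\kappa n}\le\epsilon\le1$. Hoeffding's inequality shows that $|G_{\le0}|=|\hat f(\emptyset)|/\sigma$ exceeds $\epsilon/2$ with probability at most $2e^{-\epsilon^2M/8}$. Otherwise, Eq. 6 and $\Psi(0)=\mu$ give $|\Psi(G_{\le0})-\mu|\le\epsilon/2$.

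Combine this with Proposition 3 for $d=0$ and accuracy $\epsilon/2$. Since $\epsilon^4M\ge e^{\beta n/2}$, the sum of the two failure probabilities is at most $\exp(-c\epsilon^4M)$ after decreasing $c$. The estimate for the mean follows by taking $\epsilon=2e^{-\kappa n}$ and using $0\le\mathrm I[f^*]\le n$.

**(b)** Let $e^{-\gamma n/2}\le a\le\mu$. By Eq. 2, we have $0\le J(a)\le\gamma n/2$, and
$$|J(a')-J(a)|\le4e^{-\gamma n/2}\quad\text{whenever }|a'-a|\le2e^{-\gamma n}.$$

For the lower bound, put $a'=a-2e^{-\gamma n}$ and let $h$ be the constant $\sqrt{2J(a')}$. Then $T^{-1}h=h$, and Lemma 6(i) gives $\Psi(h)=a'$. By Lemma 7,
$$\Pr_f(\mathrm I[f^*]\le an)\ge\exp\big(-M(J(a)+5e^{-\gamma n/2})\big).$$

For the upper bound, suppose that $\mathrm I[f^*]\le an$ and that the exceptional event in Eq. 8 does not occur. Lemma 6(ii) gives $\psi(\|L\|^2/2)\le a+e^{-\gamma n}$, so
$$\|L\|^2/2\ge t:=J(a)-4e^{-\gamma n/2}.$$
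Let $\zeta=(\sqrt N\hat f(S))_{|S|\le\kappa n}\in\mathbb R^D$. Since $|\lambda_S|\le1$, we have $M\|L\|^2\le|\zeta|^2$.

The coordinates of $\zeta$ are orthonormal linear forms in independent fair signs, so $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{|v|^2/2}$ for all $v$. Averaging over $v\sim\mathcal N(0,\theta\,\mathrm{Id})$ gives
$$\mathbb Ee^{\theta|\zeta|^2/2}\le(1-\theta)^{-D/2}\qquad(0<\theta<1).$$
Take $\theta=1-e^{-\gamma n}$. Markov's inequality and Eq. 7 yield
$$\Pr\big(|\zeta|^2/2\ge Mt\big)\le\exp(-\theta Mt+\gamma nD/2)\le\exp\big(-M(J(a)-5e^{-\gamma n/2})\big).$$
Adding the probability in Eq. 8 at most doubles this bound, which proves (b).

**(c)** For the upper bound, take $d=\lfloor\epsilon\sqrt n/32\rfloor$. Lemma 6(iii) gives $\Psi(G_{\le d})\le\mu+\epsilon/4$ for every $f$. Proposition 3 with accuracy $\epsilon/2$ then shows that
$$\Pr_f(\mathrm I[f^*]\ge an)\le\exp\big(-c(\epsilon/2)^4Me^{2\delta d}\big)\le\exp\big(-Me^{\delta\epsilon\sqrt n/20}\big).$$

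For the lower bound, take $h$ from Lemma 8 with parameter $\epsilon/4$. On at least a $1-\epsilon/2$ fraction of edges, the two values of $h$ have opposite signs and absolute values at least $n$. Therefore
$$\Psi(h)\ge1-\epsilon/2-2\Pr(|\xi_1|\ge n)\ge a+2e^{-\gamma n}.$$
Moreover $\|T^{-1}h\|\le\delta^{-\deg h}\|h\|\le e^{C'\sqrt n}$, with $C'=C'(\delta,\epsilon)$. Lemma 7 applies and gives $\Pr_f(\mathrm I[f^*]\ge an)\ge\exp(-Me^{2C'\sqrt n})$. ∎

### C.5 Proof of Corollary 2

Changing one value of $f$ changes $\mathrm I[f]/n$ by at most $2/N$. By Eq. 3,
$$\Pr_f\big(|\mathrm I[f]/n-1/2|>t\big)\le2e^{-t^2N/4}.$$
Since $N=M/\sigma^2\ge Me^{2\beta n}$, for fixed $t>0$ this is negligible beside both bounds in Theorem 1(c).

Put $\epsilon=\frac14-\frac1\pi\arctan(1-\delta)\in(0,1/4)$, so that $\mu\le1/2-2\epsilon$. Outside a negligible event, $|\mathrm I[f]/n-1/2|\le\epsilon$. In that case:

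- $\mathrm I[f^*]\ge\mathrm I[f]$ implies $\mathrm I[f^*]\ge(\mu+\epsilon)n$;
- $\mathrm I[f^*]\ge3n/4$ implies $\mathrm I[f^*]>\mathrm I[f]$.

Theorem 1(c) now gives both bounds. For the final assertion, break ties in favor of $f$. Every self-predicting function then has $f^*=f$, and so $\mathrm I[f^*]=\mathrm I[f]$. ∎

## D Proof of Proposition 4

**(a)** Fix $x$ and $y=x^{\oplus i}$. The signs $F=f^*(x)$ and $F'=f^*(y)$ are nondecreasing functions of the independent bits $f(z)$. They have the same mean, by translation invariance. Harris's inequality, applied conditionally on $f(y)$, gives
$$\mathbb E[FF']\ge\mathbb E\big[\mathbb E(F\mid f(y))\,\mathbb E(F'\mid f(y))\big]=(\mathbb EF)^2+\mathbb E[Ff(y)]\,\mathbb E[F'f(y)]\ge0.\tag{10}$$
Thus $\Pr_f(F\ne F')\le1/2$ on every edge, and $\mathbb E_f\mathrm I[f^*]\le n/2=\mathbb E_f\mathrm I[f]$.

Now let the flips be independent, and put $w=\prod_j(1-p_j)$. If $w>1/2$, the term $z=x$ decides the sign of $Tf(x)$. Then $f^*=f$ for every $f$, as noted by Weinberger and Shayevitz (2018), and equality holds.

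Suppose that $w\le1/2$, and choose $i$ with $p_i$ maximal. The weight $\nu(xz)$ is largest at $z=x$, and among the remaining points it is largest at $z=y$.

If $F$ depends on $f(z)$, it also depends on each $f(z')$ of at least the same weight. Indeed, with all other bits fixed and $(f(z),f(z'))$ as arguments, $F(1,-1)\le F(-1,1)$. If the second argument were irrelevant, this inequality and monotonicity would make the first irrelevant too.

When $f\equiv-1$ we have $F=-1$. When $f(x)=-1$ and $f=1$ elsewhere, we have $F=\operatorname{sign}(1-2w)=1$. So $F$ depends on some $f(z)$ with $z\ne x$, and hence on both $f(x)$ and $f(y)$. By translation, $F'$ also depends on $f(y)$. A nondecreasing function has positive correlation with each bit on which it depends. The last inequality in Eq. 10 is therefore strict, and $\mathbb E_f\mathrm I[f^*]<n/2$.

**(b)** Apply Lemma 5 with $\eta=\epsilon/9$, $h=0$, $B=T/\sigma$ and $W=M$. If the constant in the hypothesis $\epsilon\ge C\tau^{1/4}$ is large enough, the error in part (ii) is at most $8\eta$, and $W/N=\sigma^2\le\tau^2\le\eta^2$. By part (iii), both $\Phi_-(G)$ and $\Phi_+(G)$ lie within $9\eta=\epsilon$ of $\Psi(0)$, except with probability at most $4\exp(-c\eta^4M)$. The same then holds for $\mathrm I[f^*]/n$.

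Finally, Sheppard's formula states that standard Gaussians with correlation $r$ have different signs with probability $(\arccos r)/\pi$. Hence $\Psi(0)=\frac1{\pi n}\sum_i\arccos r_i$. ∎
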